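# A short convergence proof for a hybrid implicit steepest-descent method for triple hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liou, Wen and Lo proved two strong convergence theorems for a hybrid implicit steepest-descent algorithm in a real Hilbert space. Each theorem requires a rate condition on the iterates themselves. We keep their standing assumptions on the operators and parameters, as well as their assumption that every inner loop terminates, and prove strong convergence without either rate condition. The proof is self-contained and consists of one recursive inequality and one subsequence argument. Their second theorem is a special case of the result, and their first follows by passing to the limit in a single inequality.

**Keywords:** Triple hierarchical variational inequality, hybrid steepest-descent method, Halpern iteration, nonexpansive mapping, strong convergence.

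**MSC:** 47H09, 47J20, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$, and $P_D$ for the metric projection onto a nonempty closed convex set $D\subset H$. The variational inequality for $M:H\to H$ on $D$ has the solution set
$$\operatorname{VI}(D,M):=\{x\in D:\ \langle Mx,y-x\rangle\ge 0\ \ \forall y\in D\}.$$

A variational inequality is called hierarchical when its constraint set is itself a solution set. Anh, Kim and Muu [1] treated a problem with two levels by combining Korpelevich's extragradient step [7] with an inner loop and an anchor of Halpern type [5]. Iiduka [6] studied three levels, the lowest being a fixed point problem, by a variant of Yamada's hybrid steepest-descent method [12]. Ceng, Liou, Wen and Lo [4] brought these methods together for the following problem.

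**Problem 1.1** ([4, Problem 3.1]). Given nonexpansive mappings $T_1,\dots,T_N$, a monotone Lipschitz mapping $B$ and an inverse-strongly monotone mapping $A$, all defined on $H$, find a point of $\Omega$, where
$$C:=\bigcap_{i=1}^N\operatorname{Fix}(T_i),\qquad K:=\operatorname{VI}(C,B),\qquad \Omega:=\operatorname{VI}(K,A).$$

Their method is recalled below as Algorithm 3.1. It involves an anchor $u$, a strongly monotone mapping $G$, step sizes $\alpha_k\nu$, tolerances $\bar\epsilon_k$ and weights $\beta_k\to\xi$. Their main results are as follows.

**Theorem 1.2** ([4, Theorems 3.10 and 3.11]). *Let the assumptions listed at the start of Section 3 hold, and let every inner loop of Algorithm 3.1 terminate.*

(a) *If $\|x_k-v_k\|=o(\alpha_k)$, then $\{x_k\}$ and $\{z_k\}$ converge strongly to the unique point of $\operatorname{VI}(\Omega,G)$.*

(b) *If $\|x_{k+1}-x_k\|+\bar\epsilon_k=o(\alpha_k)$, then $\{x_k\}$ and $\{z_k\}$ converge strongly to the unique $x^*\in\Omega$ such that*
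$$\langle x^*+(1-\xi)\nu Gx^*-u,\ p-x^*\rangle\ge0\qquad\forall p\in\Omega.\tag{1.1}$$

The proof in [4] is the only one known to us. It first establishes the extragradient inequality, the boundedness of the iterates and estimates for differences of iterates. It then applies Suzuki's lemma [10] and shows that several residuals vanish. Finally, it proves weak and then strong convergence separately for (a) and for (b).

In this paper we show that the conclusion of (b) holds without its rate condition (Theorem 3.3), and we deduce (a) in a few lines (Corollary 3.4). Three observations shorten the argument.

1. Up to small errors, the extragradient step and the inner loop together apply one fixed nonexpansive mapping, whose fixed point set is $\Omega$. The extragradient inequality is therefore not needed.
2. A single recursion for $\|x_k-x^*\|^2$ gives both boundedness and vanishing residuals along any subsequence that could obstruct convergence. This removes the boundedness lemma, the difference estimates, Suzuki's lemma and the proof of weak convergence.
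3. Part (a) needs no convergence proof of its own. Its rate condition only forces the limit already found to solve a second variational inequality.

The general techniques are not new. Aoyama and Kimura [3] reduced the hybrid steepest-descent method to Halpern's iteration. Aoyama [2] simplified another Halpern-type theorem by treating summable terms and terms of order $o(\alpha_k)$ as perturbations. Working only along unfavourable subsequences is an idea of Maingé [8]; see also Saejung and Yotkaew [9]. We implement it by moving the residual, divided by $\alpha_k$, into the forcing term of Xu's lemma [11], a device taken from the literature on split feasibility problems (cf. [13]). Our contribution is the direct treatment of Algorithm 3.1 and the removal of the rate conditions. No result of these papers or of [4] is used in the proofs.

## 2. Preliminaries

A mapping $M:H\to H$ is *monotone*, *$\eta$-strongly monotone* or *$\beta$-inverse-strongly monotone* ($\eta,\beta>0$) if, for all $x,y$, the number $\langle Mx-My,x-y\rangle$ is at least $0$, $\eta\|x-y\|^2$ or $\beta\|Mx-My\|^2$, respectively. *Nonexpansive* means $1$-Lipschitz.

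Let $D\subset H$ be nonempty, closed and convex. The projection $P_D$ is nonexpansive, and $P_Dx$ is the only $z\in D$ with $\langle x-z,y-z\rangle\le0$ for all $y\in D$. Hence
$$\operatorname{VI}(D,M)=\operatorname{Fix}\big(P_D(I-tM)\big)\qquad\forall t>0.\tag{2.1}$$
Expanding $\|(x-y)-t(Mx-My)\|^2$ gives two familiar facts.

- If $M$ is $\beta$-inverse-strongly monotone and $0<t\le2\beta$, then $I-tM$ is nonexpansive.
- If $M$ is $\eta$-strongly monotone and $\kappa$-Lipschitz and $0<t<2\eta/\kappa^2$, then $I-tM$ is a contraction. For such $M$, the set $\operatorname{VI}(D,M)$ is a singleton by (2.1) and Banach's principle.

The next lemma collects classical facts due to Minty and Browder.

**Lemma 2.1.**

(i) *If $M:H\to H$ is monotone and continuous, then $\operatorname{VI}(D,M)=\{x\in D:\langle My,y-x\rangle\ge0\ \forall y\in D\}$. In particular, this set is closed and convex.*

(ii) *If $T:H\to H$ is nonexpansive, then $I-T$ is monotone and $\operatorname{Fix}(T)$ is closed and convex. If moreover $x_k\rightharpoonup w$ and $x_k-Tx_k\to0$, then $Tw=w$.*

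*Proof.* (i) Monotonicity gives the inclusion $\subset$. For the converse, replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$.

(ii) The mapping $M:=I-T$ is monotone by the Cauchy–Schwarz inequality, and $\operatorname{Fix}(T)=\operatorname{VI}(H,M)$. Passing to the limit in $\langle My-Mx_k,y-x_k\rangle\ge0$ gives $\langle My,y-w\rangle\ge0$ for all $y\in H$. Now apply (i). □

We also need a small variant of Xu's lemma [11].

**Lemma 2.2.** *Let $a_k,e_k\ge0$, $t_k\in[0,1]$ and $b_k\in\mathbb R$ satisfy $\sum t_k=\infty$, $E:=\sum e_k<\infty$ and $\limsup b_k\le0$. If*
$$a_{k+1}\le(1-t_k)a_k+t_kb_k+e_k(1+a_k)$$
*for all large $k$, then $a_k\to0$.*

*Proof.* Fix $\theta\in(0,1)$ and put $s_k:=\max\{a_k-\theta,0\}$. For large $k$ we have $b_k\le\theta$, and so $s_{k+1}\le(1-t_k+e_k)s_k+2e_k$. Iterating and using $1+r\le\exp r$, we get for large $m$ and all $n>m$
$$s_n\le\exp(E)\Big[s_m\exp\Big(-\sum_{k=m}^{n-1}t_k\Big)+2\sum_{k\ge m}e_k\Big].$$
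Letting $n\to\infty$ and then $m\to\infty$ shows that $s_n\to0$. Thus $\limsup a_n\le\theta$ for every $\theta\in(0,1)$. □

## 3. Iterative algorithm and convergence criteria

Let $C,K,\Omega$ be as in Problem 1.1. We make the following assumptions, which are those of [4, Theorems 3.10 and 3.11]. All mappings act from $H$ to $H$.

- $T_1,\dots,T_N$ are nonexpansive, $B$ is monotone and $L_2$-Lipschitz, $A$ is $\beta$-inverse-strongly monotone, and $\Omega\ne\emptyset$.
- $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitz, and $G$ is $\bar\eta$-strongly monotone and $L_1$-Lipschitz.
- $0<\mu<2\eta/\kappa^2$, $\ 0<\nu<2\bar\eta/L_1^2$ and $0<\lambda\le2\beta$.
- The positive sequences $\alpha_k,\beta_k,\gamma_k,\delta_k,\lambda_k,\bar\epsilon_k$ satisfy
$$\alpha_k+\beta_k+\gamma_k=1,\quad \alpha_k\to0,\quad \sum\alpha_k=\infty,\quad \beta_k\to\xi\in(0,\tfrac12],\quad\delta_k\to0,$$
$$\lambda_k=o(\alpha_k),\quad \lambda_k\le\min\{1,1/L_2\},\quad \sum\lambda_k<\infty,\quad\sum\bar\epsilon_k<\infty.$$

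Our $G$ is the mapping denoted by $\mathcal A$ in [4]; the case $G=A$ is allowed. The sets $C\supset K\supset\Omega$ are nonempty, and by Lemma 2.1 they are closed and convex. The symbol $[k]$ denotes the element of $\{1,\dots,N\}$ congruent to $k$ modulo $N$.

**Algorithm 3.1** ([4, Algorithm 3.2]). Fix $u,x_0\in H$. For $k=0,1,\dots$ carry out three steps.

*Step 1.* Determine $u_k,v_k,y_k,z_k$ from
$$\begin{aligned}
u_k&=\beta_kx_k+(1-\beta_k)(I-\lambda_k\mu F)T_{[k+1]}u_k, & v_k&=u_k-\alpha_k\nu Gu_k,\\
y_k&=P_C(v_k-\lambda_kBv_k), & z_k&=P_C(v_k-\lambda_kBy_k).
\end{aligned}$$

*Step 2 (inner loop).* Starting from $x_{k,0}=z_k-\lambda Az_k$, compute for $j=0,1,\dots$
$$y_{k,j}=P_C(x_{k,j}-\delta_jBx_{k,j}),\qquad x_{k,j+1}=\alpha_jx_{k,0}+\beta_jx_{k,j}+\gamma_jP_C(x_{k,j}-\delta_jBy_{k,j}),$$
until $h_k:=x_{k,j+1}$ satisfies
$$\|h_k-P_K(z_k-\lambda Az_k)\|\le\bar\epsilon_k.\tag{3.1}$$

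*Step 3.* Put $x_{k+1}=\alpha_ku+\beta_kx_k+\gamma_kh_k$.

Since $0<\lambda_k\mu<2\eta/\kappa^2$, the point $u_k$ is well defined as the fixed point of a contraction. **We assume that each inner loop terminates.** The same standing assumption is made in [4], directly after its Lemma 3.3, and Remark 3.6 shows that it cannot be omitted. From Step 2 we use only the stopping rule (3.1).

**Lemma 3.2.** *The mapping $W:=P_K(I-\lambda A)P_C$ is nonexpansive, $\operatorname{Fix}(W)=\Omega$, and*
$$\|z_k-P_Cv_k\|\le\lambda_k\|By_k\|,\qquad\|h_k-Wv_k\|\le\bar\epsilon_k+\lambda_k\|By_k\|.\tag{3.2}$$
*Moreover, there is a constant $c$ such that*
$$\langle u_k-x_k,u_k-p\rangle\le c\lambda_k(1+\|u_k\|)\|u_k-p\|\qquad\forall p\in C,\ k\ge0.\tag{3.3}$$

*Proof.* Each factor of $W$ is nonexpansive. Both $\operatorname{Fix}(W)$ and $\Omega$ lie in $C$, where $W$ agrees with $P_K(I-\lambda A)$, so they coincide by (2.1). The first bound in (3.2) holds because $P_C$ is nonexpansive. The second follows from the first and (3.1), because $P_K(I-\lambda A)$ is nonexpansive.

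With $T=T_{[k+1]}$, the equation for $u_k$ reads
$$u_k-x_k=-\frac{1-\beta_k}{\beta_k}\big[(I-T)u_k+\lambda_k\mu FTu_k\big].$$
Take the inner product with $u_k-p$. Since $I-T$ is monotone and vanishes at $p$, we have $\langle(I-T)u_k,u_k-p\rangle\ge0$. This gives (3.3), because $\inf\beta_k>0$ and the finitely many mappings $FT_i$ are Lipschitz. □

**Theorem 3.3.** *Let the assumptions of this section hold, including termination of the inner loops. Then $\{x_k\}$, $\{u_k\}$ and $\{z_k\}$ converge strongly to the unique solution $x^*\in\Omega$ of (1.1).*

*Proof.* The mapping $x\mapsto x+(1-\xi)\nu Gx-u$ is strongly monotone and Lipschitz, so $x^*$ exists and is unique.

We move the origin to $x^*$. That is, we subtract $x^*$ from $u$ and from all iterates, replace $T_i$ by $T_i(\cdot+x^*)-x^*$, and replace each $M\in\{A,B,F,G\}$ by $M(\cdot+x^*)$. This preserves the assumptions and the algorithm. Now $x^*=0$, so $P_C(0)=W(0)=0$, and (1.1) becomes
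$$\langle u-(1-\xi)g,\ p\rangle\le0\quad\forall p\in\Omega,\qquad\text{where } g:=\nu G(0).\tag{3.4}$$
Below, $k$ is large and the constants in $O(\cdot)$ do not depend on $k$.

**Step 1. A recursive inequality.** Put $m_k:=1+\|x_k\|$. Taking $p=0$ in (3.3) gives
$$\|u_k\|\le\|x_k\|+c\lambda_k(1+\|u_k\|).\tag{3.5}$$
As $\lambda_k\to0$, it follows that $\|u_k\|=O(m_k)$. By Lipschitz continuity and (3.2), the vectors $Gu_k$, $v_k$, $y_k$, $By_k$, $h_k$ and $x_{k+1}$ are, in turn, $O(m_k)$ as well. We then have
$$\begin{aligned}
\|u_k\|^2&\le\|x_k\|^2-\|x_k-u_k\|^2+O(\lambda_km_k^2),\\
\|v_k\|^2&\le\|u_k\|^2-2\alpha_k\langle g,u_k\rangle+O(\alpha_k^2m_k^2),\\
\|h_k\|^2&\le\|v_k\|^2+O\big((\lambda_k+\bar\epsilon_k)m_k^2\big),\\
\|x_{k+1}\|^2&\le\beta_k\|x_k\|^2+\gamma_k\|h_k\|^2-\beta_k\gamma_k\|x_k-h_k\|^2+2\alpha_k\langle u,x_{k+1}\rangle.
\end{aligned}$$
The first line is (3.3) with $p=0$, since $2\langle u_k-x_k,u_k\rangle=\|u_k\|^2+\|x_k-u_k\|^2-\|x_k\|^2$. For the second, expand $\|u_k-\alpha_k\nu Gu_k\|^2$ and use $\langle\nu Gu_k-g,u_k\rangle\ge0$. The third follows from (3.2) and $\|Wv_k\|\le\|v_k\|$. For the fourth, expand the left side of the identity
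$$\|x_{k+1}-\alpha_ku\|^2=(\beta_k+\gamma_k)\big(\beta_k\|x_k\|^2+\gamma_k\|h_k\|^2\big)-\beta_k\gamma_k\|x_k-h_k\|^2$$
and use $\beta_k+\gamma_k\le1$.

Set
$$a_k:=\|x_k\|^2,\qquad d_k:=\gamma_k\|x_k-u_k\|^2+\beta_k\gamma_k\|x_k-h_k\|^2,\qquad \ell_k:=2\langle u,x_{k+1}\rangle-2\gamma_k\langle g,u_k\rangle.$$
Substituting each of the four lines into the next and using $m_k^2\le2(1+a_k)$, we obtain, for some constant $c_1>0$,
$$a_{k+1}\le(1-\alpha_k)a_k+\alpha_k\ell_k-d_k+c_1(\alpha_k^2+\lambda_k+\bar\epsilon_k)(1+a_k).$$
With $\rho_k:=c_1(\alpha_k+\lambda_k/\alpha_k)\to0$, this is the same as
$$a_{k+1}\le\Big(1-\frac{\alpha_k}2\Big)a_k+\alpha_kb_k+c_1\bar\epsilon_k(1+a_k),\qquad b_k:=\ell_k+\rho_k(1+a_k)-\frac{a_k}2-\frac{d_k}{\alpha_k}.\tag{3.6}$$

**Step 2. We show that $\limsup b_k\le0$.** Otherwise $b_k\ge\theta>0$ along a subsequence, to which we restrict $k$ throughout this step. Thus
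$$\theta+\frac{a_k}2+\frac{d_k}{\alpha_k}\le\ell_k+\rho_k(1+a_k).\tag{3.7}$$
Since $\ell_k=O(1+\sqrt{a_k})$ and $\rho_k\to0$, this forces both $a_k$ and $d_k/\alpha_k$ to be bounded. Hence $d_k\to0$. As $\beta_k$ and $\gamma_k$ have positive limits, we get $x_k-u_k\to0$ and $x_k-h_k\to0$. Consequently $x_k-v_k\to0$ and
$$x_{k+1}-x_k=\alpha_k(u-x_k)+\gamma_k(h_k-x_k)\to0.$$
By (3.2), we also have
$$\|x_k-Wx_k\|\le\|x_k-h_k\|+\|h_k-Wv_k\|+\|v_k-x_k\|\to0.$$
Pass to a further subsequence with $x_k\rightharpoonup w$. Then $w\in\operatorname{Fix}(W)=\Omega$ by Lemma 2.1(ii). Since $u_k\rightharpoonup w$ and $x_{k+1}\rightharpoonup w$ too, the right side of (3.7) tends to $2\langle u-(1-\xi)g,w\rangle$. This limit is at most $0$ by (3.4), which contradicts $\theta>0$.

**Step 3. Conclusion.** Apply Lemma 2.2 to (3.6), with $t_k=\alpha_k/2$, $e_k=c_1\bar\epsilon_k$ and $2b_k$ in place of $b_k$. It gives $x_k\to0$. Then $u_k\to0$ by (3.5), hence $v_k\to0$, and finally $z_k\to0$ by (3.2). □

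Theorem 3.3 contains Theorem 1.2(b). The following consequence contains Theorem 1.2(a).

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that $\|x_k-v_k\|=o(\alpha_k)$. Then the common strong limit $x^*\in\Omega$ of $\{x_k\}$ and $\{z_k\}$ satisfies*
$$\langle Gx^*,p-x^*\rangle\ge0\qquad\forall p\in C.$$
*In particular, $x^*$ is the unique point of $\operatorname{VI}(\Omega,G)$.*

*Proof.* By Theorem 3.3, $u_k\to x^*$, and so
$$\frac{u_k-x_k}{\alpha_k}=\nu Gu_k+\frac{v_k-x_k}{\alpha_k}\to\nu Gx^*.$$
Divide (3.3) by $\alpha_k$ and let $k\to\infty$. Since $\lambda_k=o(\alpha_k)$, we obtain $\nu\langle Gx^*,x^*-p\rangle\le0$ for every $p\in C$. The last assertion holds because $x^*\in\Omega\subset C$ and $G$ is strongly monotone and Lipschitz. □

Both parts of Theorem 1.2 are now proved. We close with two comments on the hypotheses.

**Remark 3.5.** By Corollary 3.4, the rate condition in Theorem 1.2(a) can hold only if the unique point of $\operatorname{VI}(C,G)$ already lies in $\Omega$. Theorem 3.3 has no such restriction. Its proof also does not use $\sum\lambda_k<\infty$, the bound $\lambda_k\le1/L_2$ or the upper bound on $\nu$, and it works for every $\xi\in(0,1)$.

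**Remark 3.6.** Termination of the inner loops does not follow from the other assumptions, although [4, Lemma 3.3] would imply that it does. Take $H=\mathbb R$, $N=1$, $T_1=A=B=F=G=I$ and
$$\mu=\nu=1,\qquad\lambda=\beta_k=\tfrac12,\qquad\alpha_k=\delta_k=\tfrac1{k+4},\qquad\gamma_k=\tfrac12-\alpha_k,\qquad\lambda_k=\bar\epsilon_k=\alpha_k^2.$$
Then $C=\mathbb R$ and $K=\Omega=\{0\}$. For $x_0=1$ we find $x_{0,0}=\frac12\cdot\frac{241}{256}\cdot\frac{12}{17}>\frac14$, and the first inner loop is
$$x_{0,j+1}=\alpha_jx_{0,0}+\big[1-\alpha_j-\gamma_j\delta_j(1-\delta_j)\big]x_{0,j}.$$
The bracket is at least $1-2\alpha_j>0$. By induction, $x_{0,j}\ge x_{0,0}/2>\frac18>\bar\epsilon_0$ for all $j$, so (3.1) is never met. The termination assumption is therefore needed, both here and in [4], for the sequence $\{x_k\}$ to be defined.
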